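# When Do Agents Count as Trials? The Sharp Finite-Trials Mismatch in Convex Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a convex Markov game, a policy is often optimized for a function of its expected state distribution and then deployed for only a few episodes. Zamboni, Mutti and Restelli (2025) state that, for Lipschitz mixture objectives, the resulting mismatch decays as $\sqrt{S/(NK)}$ with $N$ agents, $S$ local states and $K$ trials. Does an agent really replace a trial when the agents interact? We show that the stated bound fails in general. We then determine the worst-case mismatch, up to universal constants and for all parameter values, as a function of the agents' total correlation. We do so for Lipschitz objectives and for the entropy itself, which is not Lipschitz. The same analysis gives the sharp dependence on the horizon in coupled games. Finally, for independent or repelling agents, we interpolate between mixture and joint objectives: the distribution of $k$-tuples of agents has worst-case mismatch $\Theta(\sqrt{kS/(NK)})$ whenever $kS\le N$, although it lives on $S^k$ states.

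## 1 Introduction

State entropy maximization (Hazan et al., 2019) pre-trains a policy before any reward is known. Its objective is non-linear in the state distribution, so performance over a few episodes can differ from performance in the limit of many (Mutti et al., 2022, 2023). Zamboni et al. (2025) brought this question to multi-agent reinforcement learning. Their main theorem favors the *mixture* objective, which pools the states of all agents, because its bound treats $N$ agents over $K$ trials as $NK$ samples.

Consider a team of robots inspecting a warehouse with two wings. If each robot tosses its own coin, one episode covers both wings. If all follow a leader's coin, one wing stays empty however large the team is. The two teams have the same expected state distribution. A guarantee must therefore account for interaction, and most teams lie between these extremes.

> **Research Questions:**
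>
> (**Q1**) Do agents count as trials in every game?
>
> (**Q2**) How large can the mismatch be at a given level of correlation?
>
> (**Q3**) How does it depend on the dynamics and the horizon?
>
> (**Q4**) Can objectives that measure coordination also benefit from more agents?

**Content Outline and Contributions.** Section 3 answers (**Q1**) with a counterexample and introduces the missing parameter. Section 4 answers (**Q2**) with matching upper and lower bounds, with no restriction on the game or the policy. Section 5 answers (**Q3**): the horizon enters the worst case only through its product with the per-step coupling. Section 6 answers (**Q4**) with an exact worst-case $\chi^2$ bound for every order between the mixture and the label-free joint distribution. All proofs are in Appendix A.

## 2 Preliminaries

**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\delta_x$ is a point mass. We write $H$ for entropy, $\mathrm{KL}$ for relative entropy, and $\chi^2(p\|d)=\sum_x(p(x)-d(x))^2/d(x)$. The symbol $\asymp$ means equality up to universal constant factors.

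**Interaction Protocol.** A Markov game has $N$ agents with common local state space $[S]$, $S\ge2$, and finite action sets. An episode produces joint states $s_t=(s_{t,1},\dots,s_{t,N})$ for $t\in[T]$. The initial law and the transition kernel are arbitrary. The policy $\pi^i$ of agent $i$ may use the whole history $h_t$. It is *decentralized* if it uses only the agent's own history $h_{t,i}$.

**Induced Distributions.** Given $K$ independent episodes $s^1,\dots,s^K$, the empirical mixture distribution and its mean are
$$d_K=\frac1{KTN}\sum_{j,t,i}\delta_{s^j_{t,i}},\qquad d=\mathbb E\,d_K .$$

**Objectives and Mismatch.** A utility $\mathcal F$ defines the finite-trials objective $\zeta_K=\mathbb E\,\mathcal F(d_K)$ and the infinite-trials objective $\zeta_\infty=\mathcal F(d)$. We study
$$\Delta_K=\mathbb E\|d_K-d\|_1,\qquad \Delta^H_K=H(d)-\mathbb E H(d_K)=\mathbb E\,\mathrm{KL}(d_K\|d).$$
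If $\mathcal F$ is $L$-Lipschitz in $\ell_1$, then $|\zeta_K-\zeta_\infty|\le L\Delta_K$. Equality holds for the concave utility $-L\|\cdot-d\|_1$. Thus $L\Delta_K$ is exactly the largest Lipschitz mismatch.

## 3 Problem Formulation

> (**Q1**) *Do agents count as trials in every game?*

The theorem "Finite-Trials Mismatch in cMGs" of Zamboni et al. (2025) asserts that, for every game, policy, $L$-Lipschitz utility and confidence level $\delta\in(0,1]$,
$$|\zeta_K-\zeta_\infty|\le LT\sqrt{\frac{2S\log(2T/\delta)}{NK}}.\tag{1}$$
It also bounds the joint and per-agent objectives, without the factor $N$. The proof of (1) applies an inequality for independent samples to the states of different agents, and this step cannot be repaired.

**Proposition 3.1 (Herding).** *For all $N,K\ge1$ and $T\ge2$, there is a game with $S=2$, independent initial states and local transitions, and a Markovian policy maximizing $H(d)$, such that $\Delta_K\ge1/(4\sqrt K)$. Hence (1) is false for large $N$.*

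We measure dependence by total correlation (Watanabe, 1960).

**Definition 3.2 (Correlation per Agent).**
$$c(\pi)=\frac1{NT}\sum_{t=1}^T\Big(\sum_{i=1}^N H(s_{t,i})-H(s_t)\Big)\in[0,\log S].$$

The summand is the gap, at time $t$, between the summed per-agent entropies and the joint entropy. These are the other two objectives of Zamboni et al. (2025).

## 4 A Formal Characterization of the Mismatch

> (**Q2**) *How large can the mismatch be at a given level of correlation?*

Fix any $S\ge2$, $N,K,T\ge1$ and $c\in[0,\log S]$. The suprema below range over all games and policies with these parameters and $c(\pi)\le c$.

**Theorem 4.1 (Sharp Lipschitz Mismatch).** *Let $\varepsilon\ge0$ solve $\varepsilon\log(1+K\varepsilon)=c$, and set*
$$\rho(c)=\min\Big\{\varepsilon,\sqrt{\frac{cS}{K\log S}}\Big\},\qquad R(c)=\min\Big\{1,\sqrt{\frac S{NK}}+\rho(c)\Big\}.$$
*Whenever $c(\pi)\le c$, we have $\Delta_K\le\sqrt{S/(NK)}+6\rho(c)$. Moreover,*
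$$\tfrac18R(c)\le\sup\Delta_K\le6R(c).$$

The cost of correlation has three regimes:

| Number of trials | Order of $\rho(c)$ |
|---|---|
| $K\le 1/c$ | $\sqrt{c/K}$ |
| $1/c\le K\le S\log S/c$ | $c/\log(1+cK)$ |
| $K\ge S\log S/c$ | $\sqrt{cS/(K\log S)}$ |

*(i)* In the middle regime, more trials reduce this cost only logarithmically.

*(ii)* The order $\sqrt{S/(NK)}$ is guaranteed for all $K$ exactly when the team's total correlation $Nc$ is $O(\log S)$.

Entropy is not Lipschitz, so neither (1) nor Theorem 4.1 applies to it. It has a different rate.

**Theorem 4.2 (Sharp Entropy Mismatch).** *Let $q\in[0,1)$ solve $q\log(1+S/q)=c$, and set*
$$R^H(c)=\log\Big(1+\frac S{NK}\Big)+q\log\Big(1+\frac S{Kq}\Big),$$
*where expressions in $q$ are extended continuously to $q=0$. Then*
$$\tfrac1{112}R^H(c)\le\sup\Delta^H_K\le9R^H(c).$$

The second term is at least $c/2$ while $K\le\sqrt{S/q}$, and is of order $S/K$ once $K\ge S/q$. In the worst case, any positive correlation therefore eventually removes the whole benefit of having many agents.

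**Remark 1.** At $c=0$, Theorem 4.1 gives (1) without the factor $T\sqrt{2\log(2T/\delta)}$. Viewing one agent's state, or the joint state, as that of a single agent does the same for the other two bounds of that theorem. These special cases are standard variance calculations. The new content is $c>0$.

## 5 From Correlation to the Dynamics

> (**Q3**) *How does the mismatch depend on the dynamics and the horizon?*

**Definition 5.1 (Coupling).** Suppose the initial local states are independent, the agents randomize privately, and the kernel factorizes as $P(s'|s,a)=\prod_iP^i(s_i'|s,a)$. The game and policy are *$\iota$-coupled* if there are local kernels $\bar P^i$ and decentralized policies $\bar\pi^i$ such that, for all $t<T$,
$$\frac1N\sum_i\mathbb E\Big[\mathrm{KL}\big(\pi^i(\cdot|h_t)\,\|\,\bar\pi^i(\cdot|h_{t,i})\big)+\mathrm{KL}\big(P^i(\cdot|s_t,a_t)\,\|\,\bar P^i(\cdot|s_{t,i},a_{t,i})\big)\Big]\le\iota .$$

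If the second divergence is at most $\iota$ everywhere, this holds for every decentralized policy. It can then be checked from the kernel alone.

**Theorem 5.2 (Sharp Dependence on the Horizon).** *Let $N,T\ge2$, $\iota\ge0$ and $c_*=\min\{T\iota,\log S\}$. Over all $\iota$-coupled games and policies,*
$$\sup\Delta_K\asymp R(c_*),\qquad\sup\Delta_K^H\asymp R^H(c_*).$$

In particular, the worst cases of Section 4 do not require common noise. One leader with weak influence produces them, up to constants.

## 6 Between Mixture and Joint Objectives

> (**Q4**) *Can objectives that measure coordination also benefit from more agents?*

The mixture does not record which states are occupied together. Given the $K$ episodes, draw an episode, a time, and an ordered tuple of $k$ distinct agents uniformly. Let $d_K^{(k)}$ be the law of their states, a distribution on $[S]^k$, and let $d^{(k)}$ be its mean. Order $k=1$ is the mixture. Order $k=N$ is the joint distribution symmetrized over agent labels. Define $\Delta_K^{(k)}$ and $\Delta_K^{H,(k)}$ as in Section 2.

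**Assumption 6.1 (No Attraction).** For each $t$, list the local states in uniformly random order as $\xi_1,\dots,\xi_N$. For all $j\in[N-1]$ and $f:[S]\to\mathbb R$,
$$\mathrm{Cov}\big(f(\xi_j),f(\xi_{j+1})\mid\xi_1,\dots,\xi_{j-1}\big)\le0 .$$

This holds for independent agents, even with different dynamics and policies. More generally, it holds whenever the polynomials $\mathbb E\prod_iz_{s_{t,i}}$ are Lorentzian (Lemma A.4). This includes repelling agents whose positions form a fixed-size determinantal process.

**Theorem 6.2 (Mismatch at Every Order).** *For $k\in[N]$, let $\chi_k=\binom{N+S-1}k\big/\binom Nk-1$.*

*(i) Under Assumption 6.1,*
$$\mathbb E\,\chi^2\big(d_K^{(k)}\|d^{(k)}\big)\le\frac{\chi_k}K,\qquad\Delta_K^{(k)}\le\sqrt{\frac{\chi_k}K},\qquad\Delta_K^{H,(k)}\le\log\Big(1+\frac{\chi_k}K\Big).$$

*(ii) The first inequality is attained for all $S,N,K,T,k$.*

*(iii) Let $kS\le N$ and $v=k(S-1)/(NK)$. Over games and policies satisfying Assumption 6.1,*
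$$\frac{\sqrt v}8\le\sup\Delta_K^{(k)}\le2\sqrt v,\qquad\frac v{128}\le\sup\Delta_K^{H,(k)}\le4v .$$

For comparison, splitting independent agents into $N/k$ groups and applying the mixture bound gives $\sqrt{kS^k/(NK)}$. For $k\le N/S$, Theorem 6.2 replaces $S^k$ by $S$.

**Limitations.** The lower bounds concern worst cases, and a particular correlated team may do much better. Apart from $\chi_k$, the constants are not optimized. Theorem 6.2 does not cover attracting agents.

## 7 Related Works

**Finite Trials.** Mutti et al. (2022, 2023) identified the mismatch for one agent, and Santos et al. (2025) studied infinite horizons. De Paola et al. (2025) study entropy concentration for agents in independent copies of an environment. Convex Markov games are due to Gemp et al. (2024). The closest work is Zamboni et al. (2025), from which we take the objectives and the question. We know of no earlier sharp mismatch rates in terms of correlation or coupling.

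**Empirical Distributions and Soft Covering.** For $n$ i.i.d. samples, the entropy bias bound $\log(1+(S-1)/n)$ appears in Paninski (2003). Revealing coordinates one at a time is the idea behind the coupling of Marton (1986). That coupling gives $\Delta_K\le\sqrt{S/(NK)}+\sqrt{2c}$, whose second term does not decay with $K$. Our truncation and conditional Jensen steps come from the soft-covering literature (Hayashi, 2006; Cuff, 2013). A similar logarithmic rate under a KL constraint was found for rejection sampling by Block and Polyanskiy (2023).

**Log-Concave Polynomials.** The operator inequality behind Theorem 6.2 is that of Kaufman and Oppenheim (2020). Anari et al. (2019) used it to count eigenvalues of one-step walks on sets. We adapt their count to multisets and combine it with Horn's inequality to bound a multi-step trace. For i.i.d. agents, the resulting spectrum is that of the classical decomposition of Hoeffding (1948).

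## 8 Conclusions and Perspectives

We determined how the worst-case finite-trials mismatch of mixture objectives depends on correlation, coupling and horizon, for both Lipschitz utilities and entropy. Without attraction, the benefit of a large team extends to objectives on $k$-tuples of agents. It remains open to find the sharp order-$k$ rate at arbitrary correlation, which would unify Theorems 4.1 and 6.2.

## A Proofs of the Main Theoretical Results

### A.1 Upper Bounds

Let $\phi(y)=y\log y-y+1\ge0$, so that $\mathrm{KL}(p\|d)=\sum_xd(x)\phi(p(x)/d(x))$. Let $\Psi_K(u)=|u|\log(1+|u|/K)$. We use four elementary facts.

**(F1)** $\Psi_1(u)\le2\phi(1+u)$ for $u\ge-1$. For $u\ge0$ this is the inequality $\log(1+u)\ge2u/(2+u)$. For $u\le0$ we have $2\phi(1+u)\ge u^2\ge\Psi_1(u)$.

**(F2)** $u/\log(1+u)$ is nondecreasing for $u>0$. Hence $\sqrt{\Psi_K(u)}/u$ is nonincreasing, $\sqrt{\Psi_K}$ is subadditive, and $\Psi_K(u+u')\le2\Psi_K(u)+2\Psi_K(u')$.

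**(F3)** $\log(1+u/K)/\log(1+u)$ is nondecreasing for $u>0$. Indeed, as a function of $y=\log(1+u)$, the numerator $\log(1-1/K+e^y/K)$ is convex and vanishes at $0$.

**(F4)** Let $\bar W$ be the average of $K$ independent copies of a random vector $W$, and let $w$ be positive weights. By Cauchy–Schwarz,
$$\big(\mathbb E\|\bar W-\mathbb EW\|_1\big)^2\le\frac1K\Big(\sum_xw(x)\Big)\sum_x\frac{\mathbb EW(x)^2}{w(x)}.$$

**Lemma A.1 (Decomposition).** *For every game and policy, $d_1=X+M$, where $X$ is a random probability vector and*
$$\mathbb EX=d,\qquad\mathbb E\,\mathrm{KL}(X\|d)\le c(\pi),\qquad\mathbb EM(x)^2\le d(x)/N\ \text{ for all }x.$$

*Proof.* Let $p_{t,i}$ be the conditional law of $s_{t,i}$ given $s_{t,1},\dots,s_{t,i-1}$. Put $X=\frac1{NT}\sum_{t,i}p_{t,i}$, which has mean $d$. The chain rule gives
$$\sum_i\mathbb E\,\mathrm{KL}(p_{t,i}\|\mathbb Ep_{t,i})=\sum_iH(s_{t,i})-H(s_t).$$
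Joint convexity of KL proves the second claim.

The remainder $M$ is the time average of $M_t=\frac1N\sum_i(\delta_{s_{t,i}}-p_{t,i})$. For fixed $t$ the summands are martingale differences in $i$, so $\mathbb EM_t(x)^2\le N^{-2}\sum_i\Pr(s_{t,i}=x)$. Convexity of the square proves the third claim. ∎

Assume $c(\pi)\le c$. We discard states with $d(x)=0$, where $X$ and $M$ vanish almost surely. Draw $x\sim d$ independently of the episode, and set $U=X(x)/d(x)-1$ and $V=M(x)/d(x)$. By Lemma A.1, (F1) and $X(x)^2\le X(x)$,
$$\mathbb E\Psi_1(U)\le2c,\qquad\mathbb EU^2\le S,\qquad\mathbb EV^2\le S/N,\qquad\mathbb E|V|\le2.\tag2$$
If $c=0$, then $X=d$ and all terms involving $U$ vanish. We therefore take $c>0$ when bounding those terms.

**Proof of Theorem 4.1, upper bound.** Averaging over trials gives $d_K=\bar X+\bar M$. By (F4) with $w=d$, we have $\mathbb E\|\bar M\|_1\le\sqrt{S/(NK)}$. We bound $\mathbb E\|\bar X-d\|_1$ in two ways.

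First let $b=K\varepsilon$, so that $c=\varepsilon\log(1+b)$. By (2) and (F2),
$$\mathbb E\big[U^2\mathbf 1_{|U|\le b}\big]\le\frac{2cb}{\log(1+b)}=2K\varepsilon^2,\qquad\mathbb E\big[|U|\mathbf 1_{|U|>b}\big]\le\frac{2c}{\log(1+b)}=2\varepsilon .$$
Split $X-d$ coordinatewise according to whether $|X(x)/d(x)-1|\le b$. The means of the two parts sum to zero, so we may center both. Apply (F4) with $w=d$ to the first part and the triangle inequality to the second. This gives $\mathbb E\|\bar X-d\|_1\le\sqrt2\,\varepsilon+4\varepsilon\le6\varepsilon$.

Next let $w(x)=d(x)+1/S$ and $y(x)=|X(x)-d(x)|/w(x)\le S$. By (F2) and $w\ge d$,
$$w(x)y(x)^2\le\frac S{\log(1+S)}\,w(x)\Psi_1(y(x))\le\frac S{\log S}\,d(x)\Psi_1\Big(\frac{X(x)}{d(x)}-1\Big).$$
Since $\sum_xw(x)\le2$, (F4) and (2) give $\mathbb E\|\bar X-d\|_1\le2\sqrt{cS/(K\log S)}$.

Thus $\Delta_K\le\sqrt{S/(NK)}+6\rho(c)$. As also $\Delta_K\le2$, we get $\Delta_K\le6R(c)$. ∎

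**Proof of Theorem 4.2, upper bound.** Fix $x$. Let $W_j$ be the empirical mass of $x$ in trial $j$, divided by $d(x)$. The $W_j$ are i.i.d. with mean one. Symmetry, followed by Jensen's inequality given $W_1$, yields
$$\mathbb E[\bar W\log\bar W]=\mathbb E[W_1\log\bar W]\le\mathbb E\big[W_1\log\big(1+(W_1-1)/K\big)\big].$$
Average over $x\sim d$ and use $\mathbb E(U+V)=0$ to get
$$\Delta_K^H\le\mathbb E\,g(U+V),\qquad g(u)=(1+u)\log(1+u/K)-u/K .$$
For $u\ge0$, we have $g(u)\le\Psi_K(u)$ because $\log(1+u/K)\le u/K$. For $u\in[-1,0]$, the same inequality gives $g(u)\le u^2/K\le\Psi_K(u)/\log2$. So $g\le\frac32\Psi_K$, and (F2) gives
$$\Delta_K^H\le3\,\mathbb E\Psi_K(U)+3\,\mathbb E\Psi_K(V).$$

Let $a=\mathbb E|V|\le2$. If $a=0$ the last term vanishes. Otherwise, Jensen's inequality under the density $|V|/a$ and monotonicity in $a$ give
$$\mathbb E\Psi_K(V)\le a\log\Big(1+\frac S{aNK}\Big)\le2\log\Big(1+\frac S{NK}\Big).$$

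Now let $b=S/q$. Using (F3) for $|u|\le b$ and (F2) for $|u|>b$,
$$\Psi_K(u)\le\log(1+b/K)\Big(\frac{\Psi_1(u)}{\log(1+b)}+\frac{u^2}b\Big).$$
By (2), $\mathbb E\Psi_K(U)\le3q\log(1+S/(Kq))$. Altogether $\Delta_K^H\le9R^H(c)$. ∎

### A.2 Lower Bounds

**Lemma A.2.** *(i) Let $Y$ be a sum of independent centered variables in $[-1,1]$, with total variance $\nu$. Then $\mathbb EY^4\le\nu+3\nu^2$ and*
$$\mathbb E|Y|\ge\frac\nu{\sqrt{1+3\nu}}\ge\tfrac12\min\{\nu,\sqrt\nu\}.$$
*(ii) If $B\sim\mathrm{Bin}(n,p)$ with $0<p\le1/2$ and $m=np$, then $\mathbb E\phi(B/m)\ge\frac1{28}\log(1+1/m)$.*

*Proof.* For (i), expand the fourth moment and use Hölder's inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$.

For (ii), suppose $m\le1/2$. Since $B\log B\ge0$, we have $\mathbb E\phi(B/m)\ge\log(1/m)\ge\frac12\log(1+1/m)$. If $m>1/2$, Pinsker's inequality and (i) with $\nu\ge m/2$ give
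$$\mathbb E\phi(B/m)\ge\frac{(\mathbb E|B-m|)^2}{2m^2}\ge\frac1{8(1+3m/2)}\ge\frac1{28m}\ge\frac{\log(1+1/m)}{28}.\qquad∎$$

**Proof of Proposition 3.1.** Start the agents independently and uniformly on two states, and let each agent's action be its next state. Every agent chooses the current state of agent 1. By symmetry $d$ is uniform, so $H(d)$ is maximal.

From time 2 on, all agents are at $Z=s_{1,1}$. Therefore
$$\mathbb E[d_1|Z]-d=\gamma(\delta_Z-d),\qquad\gamma=1-\tfrac1T+\tfrac1{NT}\ge\tfrac12 .$$
By Jensen's inequality, $\Delta_K$ is at least $\gamma$ times the expected absolute average of $K$ independent uniform signs. By Lemma A.2(i), this expectation is at least $1/(2\sqrt K)$. ∎

The remaining games have a single action per agent, and hence a single policy.

**The independent game.** The agents start independently and uniformly and never move. This game has $c(\pi)=0$ and is $0$-coupled. Since $NKd_K(x)\sim\mathrm{Bin}(NK,1/S)$, Lemma A.2 gives
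$$\Delta_K\ge\tfrac14\min\Big\{1,\sqrt{\frac S{NK}}\Big\},\qquad\Delta_K^H\ge\tfrac1{28}\log\Big(1+\frac S{NK}\Big).\tag3$$
This settles $c=0$, so assume $c>0$.

**Signals.** A *signal* is a finite random variable $Z$ together with distributions $X_z$ on $[S]$. Write $\mu=\mathbb EX_Z$. With $Z_1,\dots,Z_K$ independent copies of $Z$, its *cost* and *spread* are
$$I=\mathbb E\,\mathrm{KL}(X_Z\|\mu),\qquad G=\mathbb E\Big\|\frac1K\sum_jX_{Z_j}-\mu\Big\|_1 .$$

**Lemma A.3.** *For $c\in(0,\log S]$ there is a signal with $I\le c$ and $G\ge\frac14\min\{1,\rho(c)\}$. It takes at most $S+1$ values, and only two if $S=2$.*

*Proof.* Suppose first that $S=2$ or $K\varepsilon<1$. In both cases $c<1$ and $\rho(c)\le2\sqrt{c/K}$; in the second case the latter follows from $c\ge K\varepsilon^2\log2$. Let $Z$ be a uniform sign, and let $X_Z$ put masses $(1\pm Z\sqrt c)/2$ on two states. Then $I\le c$ because $\mathrm{KL}\le\chi^2$. Lemma A.2(i) gives $G\ge\frac12\sqrt{c/K}\ge\rho(c)/4$.

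Otherwise let $m=\min\{S,\lfloor1+K\varepsilon\rfloor\}\ge2$ and $\theta=\min\{1,c/\log m\}$. With probability $1-\theta$, let $X_Z$ be uniform on $[m]$. With probability $\theta$, let it be the point mass at a uniform element of $[m]$. Then $I=\theta\log m\le c$. Each of the first $m$ coordinates of $X_Z$ has variance at least $\theta/(2m)$, so Lemma A.2(i) gives
$$G\ge\tfrac14\min\big\{\theta,\sqrt{\theta m/K}\big\}.$$
As $m\le1+K\varepsilon$, we have $\theta\ge\min\{1,\varepsilon\}$. If $m=S$, the square root equals $\sqrt{cS/(K\log S)}$. If $m<S$, then $m\ge K\varepsilon$, and the square root is at least $\sqrt{\theta\varepsilon}\ge\min\{1,\varepsilon\}$. ∎

**The frozen game of a signal.** Draw $Z$, start the agents independently from $X_Z$, and never move them. Since $H(s_t)\ge H(s_t|Z)=\sum_iH(s_{t,i}|Z)$, we have $c(\pi)\le I$. Also $\mathbb E[d_1|Z]=X_Z$.

**Proof of Theorem 4.1, lower bound.** By Jensen's inequality, the frozen game of Lemma A.3 has $\Delta_K\ge G\ge\frac14\min\{1,\rho(c)\}$. The larger of this and (3) is at least $R(c)/8$. ∎

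**Proof of Theorem 4.2, lower bound.** Let $Z$ equal each $x\in\{2,\dots,S\}$ with probability $p=q/(3(S-1))$, and equal 1 otherwise. Let $X_z=\delta_z$. Since $(1+S/q)^2\ge9>3e$,
$$I=H(Z)\le\frac q3\log\frac{3eS}q\le q\log\Big(1+\frac Sq\Big)=c.$$
In the frozen game, keep only the terms $x\ge2$ of $\Delta_K^H=\sum_xd(x)\,\mathbb E\phi(d_K(x)/d(x))$. With $B\sim\mathrm{Bin}(K,p)$, Lemma A.2(ii) gives
$$\Delta_K^H\ge\frac q3\,\mathbb E\phi\Big(\frac B{Kp}\Big)\ge\frac q{84}\log\Big(1+\frac S{Kq}\Big).\tag4$$
The larger of (3) and (4) is at least $R^H(c)/112$. ∎

### A.3 Coupled Games

**Proof of Theorem 5.2.** *Upper bounds.* Run the reference policies and kernels from the true initial law. The reference agents are independent, so their joint state at time $t$ has a product law $Q_t$. By the chain rule and data processing,
$$\mathrm{KL}(\mathrm{law}(s_t)\|Q_t)\le N(t-1)\iota .$$
Total correlation is the least KL divergence to a product law. Hence $c(\pi)\le c_*$, and Theorems 4.1 and 4.2 apply.

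*The leader game.* By (3) we may assume $c_*>0$. Take a signal of cost at most $c_*$ with at most $S$ values, and label those values by states. Agent 1 starts at $Z$ and never moves. Every other agent starts at state 1 and moves independently by the kernel
$$P^i(\cdot|s_t)=(1-\tfrac1T)\,\delta_{s_{t,i}}+\tfrac1TX_{s_{t,1}} .$$
The reference kernel replaces $X_{s_{t,1}}$ by $\mu$. By convexity the expected divergence is at most $I/T\le\iota$, so the game is $\iota$-coupled. Summing a geometric series gives
$$\mathbb E[d_1|Z]=\tfrac1N\delta_Z+\beta X_Z+(1-\tfrac1N-\beta)\delta_1,\qquad\beta=(1-\tfrac1N)(1-\tfrac1T)^T\ge\tfrac18.\tag5$$

*Entropy.* Use the signal behind (4). For $x\ge2$, (5) reads $\mathbb E[d_1(x)|Z]=(\beta+1/N)\mathbf 1_{Z=x}$. Jensen's inequality given $Z_1,\dots,Z_K$ therefore yields (4) with an extra factor $\beta+1/N\ge1/8$. Combining this with (3) proves the lower bound.

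*Lipschitz utilities.* If $S=2$, use Lemma A.3 directly. If $S\ge3$, use it with $S-1$ states and cost $c_*/2\le\log(S-1)$. This change reduces each term of $\rho$ by at most a factor of two, because $\frac\varepsilon2\log(1+K\varepsilon/2)\le c_*/2$ and $S-1\ge S/2$. In both cases the signal has at most $S$ values and $G\ge r/8$, where $r=\min\{1,\rho(c_*)\}$.

Put $\alpha=\sqrt{S/(NK)}$. By (5), Jensen's inequality, and (F4) applied to $\delta_Z$,
$$\Delta_K\ge\beta G-\tfrac1N\sqrt{S/K}\ge r/64-\alpha .$$
If $\alpha\le r/128$, this is at least a universal multiple of $R(c_*)$. Otherwise the bound (3) is. ∎

### A.4 Higher Orders

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use three results of Brändén and Huh (2020, Proposition 2.2, Corollary 2.11 and Section 2.2):

- Homogeneous stable polynomials with nonnegative coefficients are Lorentzian.
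- Partial derivatives of Lorentzian polynomials are Lorentzian.
- The Hessian of a nonzero Lorentzian polynomial of degree at least two has exactly one positive eigenvalue at every point of the positive orthant.

**Lemma A.4.** *If $g_t(z)=\mathbb E\prod_iz_{s_{t,i}}$ is Lorentzian for every $t$, then Assumption 6.1 holds. This is the case for independent agents.*

*Proof.* For independent agents, $g_t$ is a product of nonzero linear forms with nonnegative coefficients, so it is stable.

In general, fix a value $\eta$ of $(\xi_1,\dots,\xi_{j-1})$ with positive probability. The matrix $Q(a,b)=\Pr(\xi_j=a,\xi_{j+1}=b\mid\eta)$ is a positive multiple of the Hessian of $\partial_{\eta_1}\cdots\partial_{\eta_{j-1}}g_t$ at $\mathbf 1$. So it has exactly one positive eigenvalue, and $\mathbf 1^\top Q\mathbf 1=1$. If $f^\top Qf>(\mathbf 1^\top Qf)^2$ for some $f$, then $Q$ would be positive definite on the plane spanned by $f$ and $\mathbf 1$, a contradiction. ∎

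We also use a standard consequence of Horn's singular value inequalities (Horn and Johnson, 1991, Section 3.3). With singular values $\sigma_r$ listed in decreasing order and padded with zeros,
$$\|B_m\cdots B_1\|_{\mathrm{HS}}^2\le\sum_r\prod_{j=1}^m\sigma_r(B_j)^2 ,\tag6$$
where HS denotes the Hilbert–Schmidt norm.

**Proof of Theorem 6.2.** *Part (i).* The last two bounds follow from the first by $\|p-d\|_1^2\le\chi^2$, $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality. Averaging $K$ independent trials divides $\mathbb E\chi^2$ by $K$. Since $\chi^2$ is jointly convex, it suffices to treat one trial at one time $t$.

*Step 1: a trace formula.* Let $\mathcal H_j$ be the space of symmetric functions on the support of $(\xi_1,\dots,\xi_j)$, with the $L^2$ inner product of its law. Its dimension is at most $D_j=\binom{j+S-1}j$, and we set $D_{-1}=0$. Define the contraction $A_j:\mathcal H_j\to\mathcal H_{j+1}$ by
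$$(A_jf)(x_1,\dots,x_{j+1})=\frac1{j+1}\sum_{l=1}^{j+1}f(x_{-l}),$$
where $x_{-l}$ omits the $l$-th entry. The product $A=A_{N-1}\cdots A_k$ averages $f$ over all $k$-subsets of agents.

For each permutation orbit $O\subseteq[S]^k$ of positive mass, take the function $\mathbf 1_O/\sqrt{d^{(k)}(O)}$. These form an orthonormal basis of $\mathcal H_k$. Both $d_1^{(k)}$ and $d^{(k)}$ are constant on orbits, so
$$\|A\|_{\mathrm{HS}}^2=\sum_O\frac{\mathbb E\,d_1^{(k)}(O)^2}{d^{(k)}(O)}=1+\mathbb E\chi^2\big(d_1^{(k)}\|d^{(k)}\big).$$
If $k=N$, then $A$ is the identity, and this is at most $D_N=1+\chi_N$. Assume now that $k<N$.

*Step 2: one level.* Let $1\le j<N$ and $\eta=(\xi_1,\dots,\xi_{j-1})$. By exchangeability, $(A_{j-1}^*f)(\eta)=\mathbb E[f(\eta,\xi_j)\mid\eta]$ and
$$(j+1)\|A_jf\|^2=\|f\|^2+j\,\mathbb E\big[f(\eta,\xi_j)f(\eta,\xi_{j+1})\big].$$
Assumption 6.1, applied to $f(\eta,\cdot)$, bounds the last expectation by $\|A_{j-1}^*f\|^2$. Thus
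$$(j+1)A_j^*A_j\preceq\mathrm{Id}+jA_{j-1}A_{j-1}^* .\tag7$$

*Step 3: all levels.* Put $a_{j,r}=(j+1)\sigma_r(A_j)^2$. Monotonicity of eigenvalues in (7) gives $a_{j,r}\le1+a_{j-1,r}$.

Fix $r\le D_k$, and let $l\le k$ satisfy $D_{l-1}<r\le D_l$. If $l\ge1$, then $a_{l-1,r}=0$, because $A_{l-1}$ has rank at most $D_{l-1}$. If $l=0$, then $r=1$ and $a_{0,1}=1$. Either way, $a_{j,r}\le j+1-l$ for $j\ge l$. Hence
$$\prod_{j=k}^{N-1}\sigma_r(A_j)^2\le\prod_{j=k}^{N-1}\frac{j+1-l}{j+1}=\binom{N-l}{k-l}\Big/\binom Nk .$$
For $r>D_k$ the product vanishes. There are $D_l-D_{l-1}=\binom{l+S-2}l$ indices $r$ at level $l$, so (6) gives
$$\|A\|_{\mathrm{HS}}^2\le\binom Nk^{-1}\sum_{l=0}^k\binom{l+S-2}l\binom{N-l}{k-l}=\binom{N+S-1}k\Big/\binom Nk.\tag8$$
The equality compares coefficients of $z^k$ in $(1-z)^{-(S-1)}(1-z)^{-(N-k+1)}=(1-z)^{-(N+S-k)}$. This proves (i).

*Part (ii).* In the independent game, the states do not depend on $t$, $\dim\mathcal H_j=D_j$, and (7) is an equality. The case $k=N$ is immediate. For $k<N$, induction on the level shows that $A_k^*A_k$ has eigenvalue $(k+1-l)/(k+1)$ with multiplicity $D_l-D_{l-1}$, for $0\le l\le k$.

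Let $f$ be an eigenvector of $A_j^*A_j$ with eigenvalue $(j+1-l)/(j+1)$, where $j\le N-2$. Equality in (7) makes $A_jf$ an eigenvector of $A_{j+1}^*A_{j+1}$ with eigenvalue $(j+2-l)/(j+2)$. Summing $\|Af\|^2$ over an orthonormal eigenbasis of $A_k^*A_k$ therefore gives equality in (8).

*Part (iii).* Let $y=k(S-1)/(N-k+1)$. The condition $kS\le N$ gives $y\le1$ and $y\le2k(S-1)/N$. Thus
$$\chi_k=\prod_{j=0}^{k-1}\Big(1+\frac{S-1}{N-j}\Big)-1\le e^y-1\le2y\le4Kv .$$
The upper bounds follow from (i).

For the lower bounds, use the independent game. Draw $x$ uniformly from $[S]^k$, independently of the episodes, and set
$$\Lambda=S^kd_K^{(k)}(x)-1,\qquad u(a)=Sd_K(a)-1,\qquad Y=\sum_{l=1}^ku(x_l).$$
Then $\mathbb E|\Lambda|=\Delta_K^{(k)}$ and $\mathbb E\Lambda^2=\chi_k/K\le4v$. Every one-coordinate marginal of $d_K^{(k)}$ is $d_K$, so
$$\mathbb E[\Lambda Y]=k\,\mathbb Eu(x_1)^2=v .$$

Given the episodes, the $u(x_l)$ are i.i.d. and centered, so $\mathbb EY^4\le3k^2\,\mathbb Eu(x_1)^4$. The variable $u(x_1)$ is a multiple of a centered $\mathrm{Bin}(NK,1/S)$ variable, whose variance is at least $1/2$. Lemma A.2(i) gives $\mathbb Eu(x_1)^4\le5(\mathbb Eu(x_1)^2)^2$, and hence $\mathbb EY^4\le15v^2$. By Hölder's inequality,
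$$v^2=(\mathbb E\Lambda Y)^2\le\mathbb E|\Lambda|\;(\mathbb E\Lambda^2)^{1/2}(\mathbb EY^4)^{1/2}\le2\sqrt{15}\,v^{3/2}\,\Delta_K^{(k)} .$$
So $\Delta_K^{(k)}\ge\sqrt v/8$. Finally, Pinsker's and Jensen's inequalities give $\Delta_K^{H,(k)}\ge(\Delta_K^{(k)})^2/2\ge v/128$. ∎
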